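# On Unbiased Data-Oblivious Sketch-and-Project Methods for Doubly Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bound of Gan and Wu on the expected error of sketch-and-project for a doubly noisy linear system contains a residual term that is absent for the randomized Kaczmarz method. We determine when this term can be removed, for $m\times n$ systems and i.i.d. $m\times q$ sketches whose law does not depend on the data, with $q<n<m$. If the term vanishes on all systems of condition number at most $\kappa$, for a single $\kappa>1$, then the iterates have exactly the same law as under Gaussian sketching, on every system with $m$ rows and rank at least $q$. For full-rank sketches with $q\le2$ or $q=m-2$, this forces the range of the sketch to be uniformly distributed. For every $3\le q\le m-3$, we construct an unbiased sketch whose range has a law singular to the uniform one. We also prove that every nonzero discrete sketch has unbounded bias on matrices with orthonormal columns. Finally, for full-rank sketches, small worst-case bias forces nearly the Gaussian convergence rate on such matrices.

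**Key words.** Doubly noisy linear system, sketch-and-project method, bias, convergence horizon, Gaussian sketch, zonal polynomials.

## 1. Introduction

Many problems in imaging, signal processing and machine learning lead to a large linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1.1}$$
The randomized Kaczmarz (RK) method [18] solves it by projecting onto one equation at a time, chosen with probability proportional to the squared row norm. The randomized block Kaczmarz (RBK) method [15] projects onto several equations at once. Both belong to the sketch-and-project family of Gower and Richtárik [12].

Often only perturbed data are available, and the method is run on the *doubly noisy* system
$$\widetilde Ax=\tilde b,\qquad \widetilde A=A+E,\quad \tilde b=b+f. \tag{1.2}$$
Given $B\succ0$ and independent copies $S_1,S_2,\ldots$ of a random matrix $S\in\mathbb R^{m\times q}$, the iteration is
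$$x_k=x_{k-1}+B^{-1}\widetilde A^\top H_k(\tilde b-\widetilde Ax_{k-1}),\qquad H_k=S_k\big(S_k^\top\widetilde AB^{-1}\widetilde A^\top S_k\big)^\dagger S_k^\top. \tag{1.3}$$

RK with a noisy right-hand side was analyzed in [14, 19], and RK for (1.2) in [3]. Gan and Wu [9] bounded the distance from $\mathbb Ex_k$ to the noiseless least squares solution, for RK and for the general iteration (1.3). Their second bound has an extra term, proportional to the least squares residual of (1.2). This term is a bias, so averaging the iterates does not remove it. We ask how far it can be reduced by an *oblivious* sketch, that is, one whose law does not depend on the data.

The closest earlier work is that of Goldshlager, Hu and Lin [10], which builds on the tail-averaging analysis in [5]. They show that the mean of uniformly sampled RBK converges to a weighted least squares solution, and they give examples with unbounded bias. They remark that similar problems could arise for any sampling distribution fixed in advance. They also show that the bias vanishes for Gaussian data, which amounts to Gaussian sketching. For the oversampled regime $q>n$, bias is studied in [4, 16], and Epperly and Webber [6] identify a minimax optimal sketch for sketch-and-solve. We know of no earlier description of all unbiased sketches for (1.3).

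Throughout, $1\le q<n<m$ and $S$ is oblivious. Our contributions are the following.

- First, the bias is unbounded on matrices with orthonormal columns for every nonzero discrete sketch. The same holds if, with positive probability, the range of $S$ contains a nonzero vector with $n$ zero entries (Theorem 3.2).
- Second, a sketch is unbiased on all well-conditioned systems if and only if it generates the same stochastic process as Gaussian sketching on all systems of rank at least $q$ (Theorem 4.2).
- Third, for full-rank sketches this forces a uniformly distributed range exactly when $q\le2$ or $q=m-2$. For all other sizes, one Givens rotation of a Gaussian matrix gives a counterexample (Theorem 4.5).
- Finally, for full-rank sketches we bound, without dimensional factors, how far the rate on matrices with orthonormal columns can differ from the Gaussian rate when the bias is small. For $q\le n-2$ we also obtain a lower bound on the mean square horizon, which is attained when the bias is zero (Section 5).

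Table 1 collects the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal R(\cdot)$, $\mathcal N(\cdot)$, $\Vert\cdot\Vert$ | range, null space, Euclidean or spectral norm |
| $x_{LS}$, $\tilde x_{LS}$, $\tilde r$ | $A^\dagger b$, $\widetilde A^\dagger\tilde b$, and $\tilde b-\widetilde A\tilde x_{LS}$ |
| frame | an $m\times n$ matrix with orthonormal columns |
| $Q$, $\Pi$ | an orthonormal basis of $\mathcal R(S)$, and $QQ^\top$ |
| $H_M$ | $Q(Q^\top MQ)^{-1}Q^\top$, when the inverse exists |
| $S^\circ$ | $OS$, with $O$ Haar distributed on $\mathrm O(m)$ and independent of $S$ |
| $Q^\circ$, $\Pi^\circ$, $H_M^\circ$ | the corresponding objects for $S^\circ$ |

If $S=0$, we set $H_M=0$ and take empty determinants to be $1$. When $\operatorname{rank}(S^\top\widetilde A)=\operatorname{rank}S$, the matrix $H$ in (1.3) equals $H_M$ with $M=\widetilde AB^{-1}\widetilde A^\top$, so it depends on $S$ only through $\mathcal R(S)$. Given its dimension, $\mathcal R(S^\circ)$ is uniformly distributed. Hence, if $\operatorname{rank}\widetilde A\ge q$, sketching with $S^\circ$ is the same as sketching with a standard Gaussian matrix with $\operatorname{rank}S$ columns. This is what we mean by *Gaussian sketching*. We call $S$ *full-rank* if $\operatorname{rank}S=q$ almost surely.

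Section 2 recalls the known bounds and defines the worst-case bias. Section 3 treats sparse and discrete sketches, Section 4 characterizes unbiased sketches, and Section 5 considers nearly unbiased ones. Section 6 concludes.

## 2. Summary of sketch-and-project for noisy linear systems

In this section $B=I$ and $\widetilde A$ has full column rank. Put $P=\widetilde A^\top H\widetilde A$, which is an orthogonal projector, and $G=\mathbb EP$. Let $\lambda_r$ be the smallest nonzero eigenvalue of $G$, and let $e_k=x_k-x_{LS}$. We state the bounds of [9] in this setting, replacing the factor in front of $\|\tilde x_{LS}-x_{LS}\|$ by its upper bound $1$.

**Theorem 2.1** ([9, Theorem 4.2]). *The RK iterates for (1.2) satisfy*
$$\|\mathbb Ee_k\|\le\Big(1-\frac{\sigma_{\min}^2(\widetilde A)}{\|\widetilde A\|_F^2}\Big)^k\|e_0\|+\|\tilde x_{LS}-x_{LS}\|.$$

**Theorem 2.2** ([9, Theorems 5.2 and 5.4]). *Let $d=\mathbb E[\widetilde A^\top H]\tilde r$ and $r_0=\tilde b-\widetilde Ax_{LS}$. Provided the expectations exist, the iterates (1.3) satisfy*
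$$\|\mathbb Ee_k\|\le(1-\lambda_r)^k\|(e_0)_{\mathcal R(G)}\|+\|(e_0)_{\mathcal N(G)}\|+\|\tilde x_{LS}-x_{LS}\|+\frac{\|d\|}{\lambda_r}, \tag{2.1}$$
$$\mathbb E\|e_k\|^2\le(1-\lambda_r)^k\|(e_0)_{\mathcal R(G)}\|^2+\|(e_0)_{\mathcal N(G)}\|^2+\frac{\mathbb E[r_0^\top Hr_0]}{\lambda_r}. \tag{2.2}$$

We call the last term of (2.1) the *residual term*. To make its best possible size precise, call $\widetilde A$ *regular* if $\operatorname{rank}(S^\top\widetilde A)=\operatorname{rank}S$ almost surely and $\mathbb E\|H\widetilde A\|<\infty$. Lemma 3.1 shows that almost every rotation of $\widetilde A$ is regular.

Let $\widetilde A$ be regular. If $Gv=0$, then $H\widetilde Av=0$ almost surely, so $v^\top d=0$. Thus $d\in\mathcal R(G)$, and taking expectations in (1.3) gives
$$\mathbb Ee_k=(I-G)^ke_0+\big[I-(I-G)^k\big]\big(\tilde x_{LS}-x_{LS}+G^\dagger d\big). \tag{2.3}$$
For $\kappa\ge1$, define the *worst-case bias*
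$$\beta_\kappa(S)=\sup\frac{\sigma_{\min}(\widetilde A)\,\|G^\dagger d\|}{\|\tilde r\|}. \tag{2.4}$$
The supremum is over regular $\widetilde A\in\mathbb R^{m\times n}$ of full column rank with $\sigma_{\max}/\sigma_{\min}\le\kappa$, and over nonzero $\tilde r\perp\mathcal R(\widetilde A)$.

**Remark 2.3.** Every pair $(\widetilde A,\tilde r)$ with $\widetilde A$ of full column rank and $\tilde r\perp\mathcal R(\widetilde A)$ arises from a consistent noiseless system. Choose $x\ne0$ and set
$$E=-\frac{\tilde rx^\top}{2\|x\|^2},\qquad f=\frac{\tilde r}{2},\qquad A=\widetilde A-E,\qquad b=Ax.$$
Then $A^\top A=\widetilde A^\top\widetilde A+E^\top E\succ0$ and $\tilde b=\widetilde Ax+\tilde r$, so $x_{LS}=\tilde x_{LS}=x$. For regular $\widetilde A$ and $x_0=x$, the first three terms of (2.1) vanish, while $\mathbb Ee_k\to G^\dagger d$. Together with (2.3), this shows that $\beta_\kappa(S)$ is the smallest $C$ for which the residual term can be replaced by $C\|\tilde r\|/\sigma_{\min}(\widetilde A)$ on the class in (2.4).

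## 3. A lower bound on the norm of the expected error for sparse and discrete sketches

By Remark 2.3, only the matrix on which the method is run matters. In the lemmas and proofs below we denote this matrix by $A$, and we write $G(A)$ and $d(A,r)=\mathbb E[A^\top H]r$, with $B=I$.

Our starting point is that $d(A,r)$ is a directional derivative of an expected log-determinant. That function can be singular, so we smooth the sketch first. For $\eta>0$, let $O_\eta$ be Haar distributed conditionally on $\|O_\eta-I\|\le\eta$, independently of $S$. Put $S_\eta=O_\eta S$, $Q_\eta=O_\eta Q$, and
$$F_\eta(A)=\tfrac12\,\mathbb E\log\det\big(Q_\eta^\top AA^\top Q_\eta\big).$$
For $\eta=2$ the sketch $S_\eta$ is $S^\circ$, and we write $F^\circ=F_2$. Note that $F_\eta(A)$ depends only on $AA^\top$.

**Lemma 3.1.** *Let $A\in\mathbb R^{m\times n}$ have full column rank.*

(i) *The matrix $O^\top A$ is regular for almost every $O\in\mathrm O(m)$.*

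(ii) *$F_\eta$ is finite and continuously differentiable near $A$. Its gradient is $\mathbb E[H_{AA^\top}A]$, computed with the sketch $S_\eta$. The Haar average of $F_\eta(OA)$ equals $F^\circ(A)$.*

(iii) *Suppose that $A$ has condition number at most $\kappa$, that $\beta_\kappa(S)<\infty$, and that $\|G(OA)\|\le\Lambda$ for all $O\in\mathrm O(m)$. Let $u\in\mathcal R(A)$ and $w\perp\mathcal R(A)$ be unit vectors, and let $R_t$ be the plane rotation that turns $u$ toward $w$ by the angle $t$. Then*
$$|F_\eta(R_tA)-F_\eta(A)|\le\Lambda\,\beta_\kappa(S)\,\frac{\|A^\top u\|}{\sigma_{\min}(A)}\,|t|.$$

*Proof.* Condition on $\operatorname{rank}S=\ell$, where we may assume $\ell\ge1$. For a sketch with basis $Q$, let $s(A)$ be the $\ell$th singular value of $Q^\top A$. The matrix $H_{AA^\top}$ is defined exactly when $s(A)>0$, and then $\|H_{AA^\top}A\|=1/s(A)$. If $U$ is a frame with range $\mathcal R(A)$, then $s(A)\ge\sigma_{\min}(A)s(U)$.

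For the sketch $S^\circ$, the law of $s(U)$ is the same for all frames $U$, and
$$\mathbb E[1/s(U)]<\infty. \tag{3.1}$$
To see this, write a standard Gaussian $m\times\ell$ matrix as $\Gamma=Q(\Gamma^\top\Gamma)^{1/2}$, with $Q$ uniform and independent of $\Gamma^\top\Gamma$. Since $\sigma_\ell(U^\top\Gamma)\le s(U)\|\Gamma\|$,
$$\mathbb E\Big[\frac1{s(U)}\Big]\,\mathbb E\Big[\frac1{\|\Gamma\|}\Big]\le\mathbb E\|(U^\top\Gamma)^\dagger\|\le\ell\,\mathbb E\Big[\frac1{\chi_{n-\ell+1}}\Big]<\infty.$$
Here the norm of each row of $(U^\top\Gamma)^\dagger$ is the reciprocal of the distance from one column of $U^\top\Gamma$ to the span of the others. That distance is a chi variable with $n-\ell+1\ge2$ degrees of freedom.

(i) Sketching $A$ with $OS$ is the same as sketching $O^\top A$ with $S$. The claim follows from (3.1) and Fubini's theorem.

(ii) The law of $O_\eta$ has a bounded density with respect to Haar measure. Expectations of nonnegative quantities under $S_\eta$ are therefore at most a constant times those under $S^\circ$. In particular, $F_\eta(A)$ is finite by (3.1).

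Replace $AA^\top$ by $AA^\top+\epsilon I$ in the definition of $F_\eta$. The resulting smooth functions converge pointwise to $F_\eta$ as $\epsilon\downarrow0$, and their gradients are $\mathbb E[H_{AA^\top+\epsilon I}A]$. With $s=s(A)$,
$$\|H_{AA^\top}A-H_{AA^\top+\epsilon I}A\|=\frac{\epsilon}{s(s^2+\epsilon)}.$$
This is decreasing in $s$ and at most $1/s$. By (3.1) and dominated convergence, the gradients converge uniformly on each set $\{\sigma_n(A)\ge c\}$ with $c>0$. This proves the differentiability claim. The last claim follows from the invariance of Haar measure.

(iii) Put $A_t=R_tA$ and $w_t=R_tw$. Then $w_t\perp\mathcal R(A_t)$ and $\frac{d}{dt}A_t=w_tu^\top A$. By (ii), conditioning on $O_\eta$ gives
$$\frac{d}{dt}F_\eta(A_t)=u^\top A\;\mathbb E\big[d(O_\eta^\top A_t,O_\eta^\top w_t)\big].$$
By (i) and (2.4), almost surely $\|d\|\le\|G\|\,\|G^\dagger d\|\le\Lambda\beta_\kappa(S)/\sigma_{\min}(A)$. Integration in $t$ finishes the proof. ∎

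**Theorem 3.2.** *If there is a frame $U_0$ such that $\operatorname{rank}(S^\top U_0)<\operatorname{rank}S$ with positive probability, then $\beta_1(S)=\infty$. In particular, this holds in each of the following cases.*

(i) *Some fixed nonzero vector belongs to $\mathcal R(S)$ with positive probability.*

(ii) *With positive probability, $\mathcal R(S)$ contains a nonzero vector with at least $n$ zero entries.*

*Proof.* Suppose that $\beta_1=\beta_1(S)<\infty$, and let $U,U'$ be frames. Multiplying them on the right by orthogonal matrices does not change $F_\eta$. We may therefore assume that their columns are principal vectors:
$$u_i'=\cos\theta_i\,u_i+\sin\theta_i\,w_i,\qquad 0\le\theta_i\le\pi/2,$$
where the $w_i$ with $\theta_i>0$ are orthonormal and orthogonal to $\mathcal R(U)$. Rotate the columns one at a time and apply Lemma 3.1(iii) with $\Lambda=1$. This gives $|F_\eta(U)-F_\eta(U')|\le n\pi\beta_1/2$.

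Take $U=U_0$ and average over $U'=OU_0$. For every $\epsilon>0$ we obtain
$$F^\circ(U_0)-\frac{n\pi\beta_1}{2}\le F_\eta(U_0)\le\tfrac12\,\mathbb E\log\det\big(Q_\eta^\top U_0U_0^\top Q_\eta+\epsilon I\big).$$
Letting $\eta\to0$ replaces $Q_\eta$ by $Q$ on the right. The matrix $Q^\top U_0U_0^\top Q$ is at most $I$ and is singular with positive probability. Hence the right side tends to $-\infty$ as $\epsilon\to0$, a contradiction.

In case (i), choose $U_0$ orthogonal to the given vector, which is possible because $n<m$. In case (ii), there are only finitely many sets of $n$ coordinates, so some $n$ columns of the identity form a suitable $U_0$. ∎

**Remark 3.3.** Case (i) includes Rademacher, CountSketch and subsampled randomized Hadamard sketches. It also includes RBK with any probabilities fixed in advance, which confirms the remark in [10] for block sizes below $n$. Case (ii) shows that bounded bias requires more than $m-n$ nonzero entries in every nonzero column of $S$, whatever the distribution of those entries.

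The theorem concerns worst-case expectations, and the events responsible may be rare. It does not cover RK, or the RBK variant in [9], because their probabilities depend on $\widetilde A$.

## 4. Main results in terms of the law of the iterates

Call $S$ *unbiased* if $\beta_\kappa(S)=0$ for all $\kappa$. In this section we describe all unbiased sketches.

### 4.1. On unbiased sketches and Gaussian sketching

The group $\mathrm{GL}_m(\mathbb C)$ acts on complex polynomials in a symmetric $m\times m$ matrix $Y$ by $(g\cdot p)(Y)=p(g^\top Yg)$. We use two classical facts. In both, $\mu=(\mu_1\ge\dots\ge\mu_m\ge0)$ runs over integer partitions and $|\mu|=\sum_i\mu_i$.

**(P1)** ([7, Chapter XI].) The polynomial ring is a direct sum of pairwise inequivalent irreducible modules $\mathcal P_\mu$. The module $\mathcal P_\mu$ is homogeneous of degree $|\mu|$, has highest weight $2\mu$, and contains the nonzero zonal polynomial $C_\mu$. It is generated by $\prod_i\Delta_i^{\mu_i-\mu_{i+1}}$, where $\Delta_i$ is the $i$th leading principal minor and $\mu_{m+1}=0$.

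**(P2)** ([13, Corollary 7.3.5].) For $\|Y\|<1$,
$$\det(I-Y)^{-a}=\sum_\mu\frac{(a)_\mu}{|\mu|!}\,C_\mu(Y),\qquad (a)_\mu=\prod_{i}\prod_{l=1}^{\mu_i}\Big(a+l-1-\frac{i-1}2\Big).$$

Define $\mathcal V=\bigoplus_{\mu_3\le1}\mathcal P_\mu$. The next lemma shows that these are the polynomials whose expectations a log-determinant determines.

**Lemma 4.1.**

(i) *$\mathcal V$ is the complex span of the polynomials $\operatorname{tr}((YX)^j)$, with $j\ge0$ and $X$ real symmetric.*

(ii) *Every polynomial agrees on matrices of rank at most two with an element of $\mathcal V$.*

(iii) *$(u^\top Yv)^j\in\mathcal V$ for all $u,v\in\mathbb R^m$ and $j\ge0$.*

*Proof.* (i) The factors of $(a)_\mu$ that vanish at $a=0$ have $(i,l)=(1,1),(3,2),(5,3),\ldots$. For $\mu\ne0$, the zero at $a=0$ is therefore simple exactly when $\mu_3\le1$. Differentiating (P2) at $a=0$, degree by degree, gives for $j\ge1$
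$$\operatorname{tr}(Y^j)=\sum_{|\mu|=j,\ \mu_3\le1}c_\mu C_\mu(Y),\qquad\text{with every }c_\mu\ne0.$$
By (P1), the module generated by $\operatorname{tr}(Y^j)$ is the degree $j$ part of $\mathcal V$. This module is spanned by the polynomials $\operatorname{tr}((Ygg^\top)^j)$. The dependence on $X=gg^\top$ is polynomial, so real symmetric $X$ give the same span.

(ii) If $\mu_3\ge1$, the generator of $\mathcal P_\mu$ has a factor $\Delta_i$ with $i\ge3$. Hence all of $\mathcal P_\mu$ vanishes on matrices of rank at most two, and these components can be discarded.

(iii) Let $p(Y)=(u^\top Yv)^j$ have components $p_\mu$, and let $g$ be the orthogonal projector onto $\operatorname{span}\{u,v\}$. Then $p(Y)=p(gYg)=\sum_\mu p_\mu(gYg)$. Each summand belongs to $\mathcal P_\mu$, since $g$ is a limit of invertible matrices. Those with $\mu_3\ge1$ vanish, as in (ii). ∎

**Theorem 4.2.** *Let $1\le q<n<m$, and let $S\in\mathbb R^{m\times q}$ be an oblivious sketch. The following are equivalent.*

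(i) *$\beta_\kappa(S)=0$ for some $\kappa>1$.*

(ii) *$\mathbb E\log\det(Q^\top MQ)=\mathbb E\log\det(Q^{\circ\top}MQ^\circ)$ for every $M\succ0$.*

(iii) *$\mathbb Ep(\Pi)=\mathbb Ep(\Pi^\circ)$ for every $p\in\mathcal V$.*

(iv) *For every $\widetilde A$ with $m$ rows, any number of columns and rank at least $q$, and for all $\tilde b$, $B\succ0$ and $x_0$, the sequence $(x_k)_{k\ge0}$ in (1.3) has the same law as under Gaussian sketching.*

(v) *$S$ is unbiased.*

*Proof.* **(i)⇒(ii).** We proceed in three steps.

*Step 1: $F_\eta(A)=F^\circ(A)$ when $A$ has condition number at most $\kappa$.* Let $A=U\Sigma V^\top$ be a thin singular value decomposition, and let $O\in\mathrm O(m)$. Since $n<m$, we can complete $U$ and $OU$ to matrices $W,W'\in\mathrm{SO}(m)$.

Givens rotations in the coordinate planes $(i,m)$, $i<m$, generate $\mathrm{SO}(m)$. Indeed, a rotation in the plane $(i,j)$ is obtained from one in the plane $(i,m)$ by conjugating with a quarter turn in the plane $(j,m)$. Thus $W'$ is reached from $W$ by finitely many right multiplications by such rotations.

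Each multiplication either leaves the first $n$ columns fixed, or turns one of them toward a vector orthogonal to all $n$. By Lemma 3.1(iii), neither operation changes $F_\eta(U\Sigma V^\top)$. Hence $F_\eta(OA)=F_\eta(A)$, and averaging over $O$ proves the claim.

*Step 2: the identity holds for every $A$ of full column rank.* Write $A=UC$ with $U$ a frame, and put
$$A_t=U\big((1-t)I+tCC^\top\big)^{1/2},\qquad 0\le t\le1.$$
If $N$ is an orthonormal basis of $\mathcal R(U^\top Q_\eta)$, then
$$F_\eta(A_t)=F_\eta(U)+\tfrac12\,\mathbb E\log\det\big(I+tN^\top(CC^\top-I)N\big).$$
The eigenvalues of $N^\top(CC^\top-I)N$ lie in a fixed compact subset of $(-1,\infty)$. So $F_\eta(A_t)$ is real analytic on $[0,1]$, and the same is true of $F^\circ(A_t)$. Since $\kappa>1$, Step 1 shows that the two agree for small $t$. They therefore agree at $t=1$, where $A_1A_1^\top=AA^\top$.

*Step 3: passage to $M\succ0$.* Let $\Gamma$ be an independent standard Gaussian $m\times n$ matrix. For a fixed $Q$ with $\ell$ columns, $Q^\top M^{1/2}\Gamma$ has the law of $(Q^\top MQ)^{1/2}\Gamma_\ell$, where $\Gamma_\ell$ is standard Gaussian of size $\ell\times n$. The variable $\log\det(\Gamma_\ell\Gamma_\ell^\top)$ is integrable. Fubini's theorem gives
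$$2\,\mathbb EF_\eta(M^{1/2}\Gamma)=\mathbb E\log\det(Q_\eta^\top MQ_\eta)+c,$$
where $c$ depends only on $n$ and the law of $\operatorname{rank}S$. By Step 2, the left side is independent of $\eta$. Comparing $\eta=2$ with $\eta\to0$ proves (ii).

**(ii)⇔(iii).** For $M\succ0$ we have $\|H_M\|\le\|M^{-1}\|$. For symmetric $X$ and $|t|\,\|X\|\,\|M^{-1}\|<1$,
$$\log\det\big(Q^\top(M-tX)Q\big)=\log\det(Q^\top MQ)-\sum_{j\ge1}\frac{t^j}{j}\operatorname{tr}\big((H_MX)^j\big), \tag{4.1}$$
uniformly in $Q$. If (ii) holds, comparing coefficients and using Lemma 4.1(i) yields
$$\mathbb Ep(H_M)=\mathbb Ep(H_M^\circ)\qquad\text{for all }p\in\mathcal V,\ M\succ0. \tag{4.2}$$
The case $M=I$ is (iii).

Conversely, assume (iii). Formula (4.1) with $M=I$ and $t=1$ gives (ii) for all matrices $I-X$ with $\|X\|<1$. Rescaling a matrix adds the same constant to both sides of (ii), so (ii) holds in general.

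**(ii)⇒(iv).** Let $M\succ0$. By (4.2) and Lemma 4.1(iii), the bounded random variables $u^\top H_Mv$ and $u^\top H_M^\circ v$ have the same moments, and hence the same law. The Cramér–Wold theorem gives
$$H_Mv\overset{\rm law}{=}H_M^\circ v\qquad\text{for every }v\in\mathbb R^m. \tag{4.3}$$

Now let $M=\widetilde AB^{-1}\widetilde A^\top$, which is positive semidefinite of rank at least $q$. The matrix $Q^{\circ\top}MQ^\circ$ is almost surely invertible, so $H^\circ_{M+\epsilon I}\to H_M^\circ$ almost surely as $\epsilon\to0$. By (4.3), each entry of $H_{M+\epsilon I}$ is bounded in probability.

On the event that $Q^\top MQ$ is singular, $\|H_{M+\epsilon I}\|=1/\epsilon$. This event therefore has probability zero. Consequently $H_{M+\epsilon I}\to H_M$ almost surely, and (4.3) holds for this $M$ as well.

Taking $v=\tilde b-\widetilde Ax$ shows that $S$ and $S^\circ$ give the same transition law from every point $x$. The two Markov chains thus have the same law.

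**(iv)⇒(v).** Let $\widetilde A$ be regular, $B=I$ and $x_0=\tilde x_{LS}$. Then $x_1-x_0=\widetilde A^\top H_1\tilde r$ has mean $d$. The orthogonal matrix $2\widetilde A\widetilde A^\dagger-I$ fixes $\widetilde A$, sends $\tilde r$ to $-\tilde r$, and preserves the law of $S^\circ$. So $x_1-x_0$ has a symmetric law, and $d=0$.

The implication (v)⇒(i) is immediate. ∎

**Remark 4.3.** Condition (i) concerns only first moments, on inconsistent systems whose condition numbers may be arbitrarily close to $1$. It nevertheless determines the rate, the variance and the tails on all systems of rank at least $q$, including consistent and ill-conditioned ones. Once the residual term is removed from (2.1), no choice of oblivious sketch can improve on Gaussian sketching in any criterion based on the law of the iterates.

### 4.2. Uniqueness of the Gaussian sketch and a singular example

Theorem 4.2 suggests that an unbiased sketch must have a uniformly distributed range. Whether this is true depends on $q$. We first prepare the counterexample.

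Let $m\ge6$. Define $Z\in\mathbb C^{m\times3}$ by $Z_{2l-1,l}=1$ and $Z_{2l,l}=\mathrm i$ for $l=1,2,3$, with all other entries zero. Then
$$\mathbb C^m=\mathcal R(Z)\oplus\mathcal R(\bar Z)\oplus\mathbb C^{m-6} \tag{4.4}$$
is an orthogonal decomposition. For $h\in\mathrm U(3)$, define $O_h$ by $O_hZ=Zh$ and $O_h\bar Z=\bar Z\bar h$, with $O_h$ the identity on the last summand. This matrix is unitary and commutes with conjugation, so it is real orthogonal. The map $h\mapsto O_h$ is a homomorphism.

For $h=\operatorname{diag}(e^{\mathrm it},1,1)$, write $J_t=O_h$. This is a Givens rotation of the first two coordinates. Finally, put $\psi(Y)=\det(Z^\top YZ)$, so that
$$\psi(O_h^\top YO_h)=(\det h)^2\,\psi(Y). \tag{4.5}$$

**Lemma 4.4.** *Let $\ell$ be an integer with $|\ell|\ge3$. If $p\in\mathcal V$ satisfies $O_h\cdot p=(\det h)^\ell p$ for all $h\in\mathrm U(3)$, then $p=0$.*

*Proof.* By (P1), $\mathcal P_\mu$ is the Schur module $\mathbb S_{2\mu}(\mathbb C^m)$. The Littlewood–Richardson rule [8, Exercise 6.11] states that $\mathbb S_\lambda(V\oplus V')$ is a direct sum of modules $\mathbb S_\alpha(V)\otimes\mathbb S_{\alpha'}(V')$, where $\alpha_i,\alpha_i'\le\lambda_i$ for all $i$.

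Apply this twice to (4.4). Under $\mathrm U(3)$, the space $\mathcal V$ is a direct sum of representations $\rho_\alpha\otimes\overline{\rho_{\alpha'}}$, where $\rho_\alpha$ is irreducible with highest weight $\alpha$ and
$$0\le\alpha_3,\alpha_3'\le2\mu_3\le2.$$
By Schur's lemma, such a representation contains $\det^\ell$ only if $\alpha=\alpha'+(\ell,\ell,\ell)$. This requires $|\ell|\le2$. ∎

**Theorem 4.5.** *Let $1\le q<n<m$.*

(i) *If $q\le2$ or $q=m-2$, a full-rank oblivious sketch is unbiased if and only if its range is uniformly distributed.*

(ii) *Let $3\le q\le m-3$. Let $\Gamma$ be a standard Gaussian $m\times q$ matrix, and let $\Pi_\Gamma$ be the orthogonal projector onto its range. Then $\psi(\Pi_\Gamma)\ne0$ almost surely. Choose $T$ uniformly among the four angles in $[0,2\pi)$ for which $e^{2\mathrm iT}\psi(\Pi_\Gamma)$ is real. The sketch*
$$S=J_T^\top\Gamma$$
*is unbiased, and the law of its range is singular with respect to the uniform law.*

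*Proof.* (i) A uniform range gives an unbiased sketch by Theorem 4.2. Conversely, let $S$ be unbiased and $q\le2$. By Theorem 4.2(iii) and Lemma 4.1(ii), the bounded random matrices $\Pi$ and $\Pi^\circ$ have all moments equal. They therefore have the same law.

If $q=m-2$, let $Q_\perp$ be an orthonormal basis of $\mathcal R(S)^\perp$. Jacobi's identity
$$\det(Q^\top MQ)=\det M\cdot\det(Q_\perp^\top M^{-1}Q_\perp)$$
shows that $Q_\perp$ also satisfies Theorem 4.2(ii). The implication (ii)⇒(iii) of that theorem does not involve $n$, so the preceding argument applies to the two-column sketch $Q_\perp$.

(ii) The quantity $\psi(\Pi_\Gamma)$ is a rational function of $\Gamma$. It equals $1$ when $\mathcal R(\Gamma)$ is spanned by coordinates $1,3,5$ and $q-3$ of the last $m-6$ coordinates. Hence it is nonzero almost surely.

Put $\omega=\psi(\Pi_\Gamma)^2/|\psi(\Pi_\Gamma)|^2$. We claim that
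$$\mathbb E\big[p(\Pi_\Gamma)\,\omega^{-l}\big]=0\qquad\text{for all }p\in\mathcal V\text{ and integers }l\ne0. \tag{4.6}$$
Replacing $\Pi_\Gamma$ by $O_h^\top\Pi_\Gamma O_h$ preserves its law and, by (4.5), multiplies $\omega$ by $(\det h)^4$. So the expectation in (4.6) is unchanged when $p$ is replaced by
$$\hat p=\int_{\mathrm U(3)}(\det h)^{-4l}\,O_h\cdot p\;dh.$$
This polynomial lies in $\mathcal V$ and satisfies $O_h\cdot\hat p=(\det h)^{4l}\hat p$. It is zero by Lemma 4.4, which proves (4.6).

For $p\in\mathcal V$, there is a finite Fourier expansion
$$p(J_t^\top YJ_t)=\sum_jp_j(Y)e^{\mathrm ijt},\qquad p_j=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ijt}\,J_t\cdot p\;dt\in\mathcal V.$$
Given $\Gamma$, the angle $T$ is uniform on the solutions of $e^{4\mathrm iT}=\omega^{-1}$. Thus $\mathbb E[e^{\mathrm ijT}\mid\Gamma]$ equals $\omega^{-l}$ if $j=4l$, and is zero otherwise. The projector of $S$ is $\Pi=J_T^\top\Pi_\Gamma J_T$, so (4.6) gives
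$$\mathbb Ep(\Pi)=\sum_l\mathbb E\big[p_{4l}(\Pi_\Gamma)\,\omega^{-l}\big]=\mathbb Ep_0(\Pi_\Gamma)=\mathbb Ep(\Pi_\Gamma).$$
By Theorem 4.2(iii), $S$ is unbiased.

Finally, $\psi(\Pi)$ is real almost surely. Under the uniform law, (4.5) shows that the argument of $\psi$ is uniformly distributed, so $\psi$ is real with probability zero. ∎

**Remark 4.6.** A single draw of the sketch in Theorem 4.5(ii) distinguishes it from a Gaussian sketch with probability one. By Theorem 4.2(iv), an infinite run of (1.3) on a system of rank at least $q$ cannot distinguish them at all.

The algebra behind this is related to the noninjectivity of cosine transforms on higher Grassmannians, found by Goodey and Howard [11] and described by Alesker and Bernstein [1]. When $M$ is a projector of rank $q$, the function $\log\det(Q^\top MQ)$ is, up to a factor, the derivative at exponent zero of the kernels studied in [2, 17]. The condition $\mu_3\le1$ reflects the zeros in the known spectra of those transforms, and we do not claim it as new. The new parts are its equivalence with unbiasedness, the equality in law of the iterates, and the explicit sketch.

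## 5. On the rate and horizon of nearly unbiased sketches

In this section $S$ is full-rank, $B=I$, and $\widetilde A=U$ is a frame. Put $y_k=x_k-\tilde x_{LS}$. Then $y_k=(I-P_k)y_{k-1}+U^\top H_k\tilde r$. The two terms are orthogonal and $H_kUU^\top H_k=H_k$, so, as in [9],
$$\mathbb E\|y_k\|^2=\mathbb E\big[y_{k-1}^\top(I-G)y_{k-1}\big]+\mathbb E[\tilde r^\top H\tilde r]. \tag{5.1}$$

**Corollary 5.1.** *Let $S$ be full-rank and unbiased, let $\widetilde A$ be a frame, and put $\rho=1-q/n$. If $q\le n-2$, then*
$$\mathbb E\|y_k\|^2=\rho^k\|y_0\|^2+(1-\rho^k)\frac{n}{n-q-1}\|\tilde r\|^2.$$
*If $q=n-1$ and $\tilde r\ne0$, then $\mathbb E\|y_k\|^2=\infty$ for every $k\ge1$.*

*Proof.* By Theorem 4.2, we may take $S$ to be standard Gaussian. Then $G=(q/n)I$. The vector $S^\top\tilde r$ is independent of the Wishart matrix $S^\top UU^\top S$. The formula for the mean of an inverse Wishart matrix gives
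$$\mathbb E[\tilde r^\top H\tilde r]=\frac{q}{n-q-1}\|\tilde r\|^2, \tag{5.2}$$
with the value $\infty$ if $q=n-1$ and $\tilde r\ne0$. Now use (5.1). ∎

The next theorem shows that relaxing unbiasedness slightly gains little.

**Theorem 5.2.** *Let $S$ be a full-rank oblivious sketch with $\delta:=7\sqrt{\beta_{\sqrt2}(S)}<1$.*

(i) *For every frame $U$,*
$$\Big\|\frac nq\,G(U)-I\Big\|\le\frac{\delta}{1-\delta}.$$

(ii) *If $q\le n-2$, there is a doubly noisy system in which $\widetilde A$ is a frame, $\tilde x_{LS}=x_{LS}$ and $\tilde r\ne0$, such that for every $x_0$,*
$$\liminf_{k\to\infty}\mathbb E\|x_k-x_{LS}\|^2\ge(1-\delta)\,\frac{n}{n-q-1}\,\|\tilde r\|^2.$$

*Proof.* (i) Write $\beta=\beta_{\sqrt2}(S)$. Since $\beta_1(S)\le\beta<\infty$, Theorem 3.2 shows that $\operatorname{rank}(S^\top U)=q$ almost surely for each frame $U$. Hence $\operatorname{tr}G(U)=q$. Let $\Lambda$ be the supremum of $\|G(U)\|$ over all frames.

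Fix $U=[u_1,\ldots,u_n]$. After multiplying it on the right by an orthogonal matrix, we may assume that $G(U)=\operatorname{diag}(g_1,\ldots,g_n)$ with $g_1\ge\dots\ge g_n$. Put $\tau=(g_1-g_n)/\Lambda\in[0,1]$. Let $A_i$ be $U$ with its $i$th column multiplied by $\sqrt{1+\tau}$. We estimate $F_\eta(A_1)-F_\eta(A_n)$ from both sides.

The matrix determinant lemma gives
$$F_\eta(A_i)-F_\eta(U)=\tfrac12\,\mathbb E\log(1+\tau\xi_i),$$
where $\xi_i=u_i^\top H_{UU^\top}u_i\in[0,1]$ is computed with $S_\eta$. By bounded convergence, $\mathbb E\xi_i\to g_i$ as $\eta\to0$. For $\xi\in[0,1]$ we have $\tau\xi-\tau^2\xi/2\le\log(1+\tau\xi)\le\tau\xi$. Therefore
$$\liminf_{\eta\to0}\big[F_\eta(A_1)-F_\eta(A_n)\big]\ge\frac{\tau(g_1-g_n)}2-\frac{\tau^2\Lambda}4=\frac{\Lambda\tau^2}{4}. \tag{5.3}$$

For the upper estimate, choose a unit vector $w\perp\mathcal R(U)$. Apply three quarter turns to $A_1$: send $u_n$ to $w$, then $u_1$ to $u_n$, and then $w$ to $u_1$. Each is a rotation of the kind in Lemma 3.1(iii). The result is $A_n$ with its first and last columns exchanged.

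The matrices along the way, and all their rotations, have the form $U'D$. Here $U'$ is a frame and $D=\operatorname{diag}(\sqrt{1+\tau},1,\ldots,1)$. They have smallest singular value $1$ and condition number at most $\sqrt2$. Since $D^2\succeq I$,
$$G(U'D)\preceq D\,G(U')\,D\preceq2\Lambda I.$$
The factors $\|A^\top u\|$ in the three turns are $1$, $\sqrt{1+\tau}$ and $1$. Lemma 3.1(iii) yields
$$|F_\eta(A_1)-F_\eta(A_n)|\le\pi(2+\sqrt2)\,\Lambda\beta. \tag{5.4}$$

By (5.3) and (5.4), $\tau^2\le4\pi(2+\sqrt2)\beta\le\delta^2$. Thus $g_1-g_n\le\delta\Lambda$ for every frame. Since $g_n\le q/n\le g_1$, taking the supremum over frames gives $\Lambda\le q/n+\delta\Lambda$, that is,
$$\Lambda\le\frac{q}{n(1-\delta)}. \tag{5.5}$$
Now (i) follows from $\|G(U)-(q/n)I\|\le g_1-g_n\le\delta\Lambda$.

(ii) Fix a frame $U$ and a nonzero $\tilde r\perp\mathcal R(U)$. The Haar average of $\mathbb E[\tilde r^\top H\tilde r]$ over the pairs $(OU,O\tilde r)$ is the Gaussian value (5.2). Choose a pair attaining at least this value, and realize it as in Remark 2.3. Then (5.1) gives
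$$\mathbb E\|y_k\|^2\ge(1-\Lambda)\,\mathbb E\|y_{k-1}\|^2+\frac{q}{n-q-1}\|\tilde r\|^2.$$
Iterating this inequality and using (5.5) completes the proof. ∎

**Remark 5.3.** For a frame with $\tilde x_{LS}=x_{LS}$ and $q\le n-2$, Corollary 5.1 shows that every full-rank unbiased sketch attains the horizon in (2.2). On the same system, (2.2) bounds the horizon of RK by $\|\tilde r\|^2$, which is smaller by the factor $(n-q-1)/n$.

Theorem 5.2(i) is also a lower bound on the bias that does not depend on $m$, $n$ or $q$. For example, if a full-rank oblivious sketch has $\lambda_{\min}(G(U))\le q/(2n)$ on even one frame, then $\beta_{\sqrt2}(S)\ge1/441$.

## 6. Concluding remarks

For oblivious i.i.d. sketches with $q<n<m$, we have determined exactly when the residual term in the bound of Gan and Wu can be removed. This happens if and only if the iterates have the law of Gaussian sketch-and-project. For full-rank sketches, the range must then be uniform when $q\le2$ or $q=m-2$, and need not be for any other size. For nonzero discrete sketches, and for sketches sparse in the sense of Theorem 3.2, the term cannot even be bounded in terms of the residual norm and the singular values of $\widetilde A$.

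We do not know whether the square root in Theorem 5.2 is necessary. It would also be interesting to classify the unbiased sketches whose law may depend on limited information about the data, such as the row norms used by RK.
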